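# Low-Switching Semantic Caching for LLM Serving: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic cache saves calls to a large language model (LLM) by answering a query with the stored response to a similar one. Liu et al. showed that their algorithm CLCB-SC-LS learns such a cache online, with regret $O(\sqrt{mT\log(mT)}\log\log T)$ for $m$ queries and $T$ rounds. We give a short proof of this theorem for the same algorithm, with explicit constants. One pointwise inequality replaces the sensitivity analysis, and one calculation handles both the cost and the arrival errors. The only outside result used is Hoeffding's inequality. A separate argument shows that the theorem also holds, with an absolute constant, when the approximation ratio is computed from the true instance alone.

## I. Introduction

LLM responses are expensive to generate, and many queries are close enough in meaning to share a response. Choosing which responses to store is a learning problem. Query frequencies are unknown, the cost of a query is seen only when the LLM serves it, and each change to the cache must be paid for.

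Liu et al. [1] formalized this problem and proposed CLCB-SC-LS. Their main result [1, Theorem 3] bounds its regret, including switching costs. The proof uses two sensitivity lemmas, concentration bounds imported from [5], [9], a triggering-probability technique from [8], and a stage-length lemma from [7]. It then sums the cost and arrival errors separately. This prompts a question: *how much of this machinery does the theorem need?*

### A. Our Contributions

**(1) A Short Proof.** We keep the outline of [1], [7], which is optimism followed by a bound per stage, and shorten it in three places.

- *No sensitivity lemmas.* The best serving rule costs no more than the rule that trusts the estimates. This is inequality (2) below.
- *One summation.* The arrival counter is a cost counter of weight $m$. A stage of any counter costs $O(\sqrt{T\log(mT)/m})$ per unit of weight, plus a constant.
- *No analysis of switching rounds.* These rounds are few, so we pay for them outright. In every other round, the failure of the switching test is exactly the bound we need. This also covers first stages and postponed switches.

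**(2) The Approximation Ratio.** The proof in [1] assumes that Reverse Greedy achieves the ratio $\alpha$ on the *estimated* instances, and under that convention the argument above is complete. However, [1] defines $\alpha$ through the curvature of the *true* instance. Appendix B proves the theorem for that definition too, a step the original proof does not contain.

### B. Related Work

**Learning to Cache.** Exact-match LLM caching with unknown parameters was studied in [4], [5]. The semantic model of [1] has since been extended to continuous query spaces [2] and to conversations [3], using kernel-based algorithms. We know of no earlier simplification of the proof in [1].

**Learning with Few Switches.** Schedules with $O(\log\log T)$ stages appear in Cesa-Bianchi et al. [6]. The per-item switching test and the growth argument in our Lemma 2 come from Dong et al. [7]. Our conditioning on the past is the one-query case of the technique in [8]. The union bound over sign vectors is the standard argument behind [9].

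**Greedy Algorithms and Curvature.** The ratio $(e^\beta-1)/\beta$ is due to Il'ev [10]. Appendix B reproves it with errors allowed, starting from the supermodular analogue of an inequality of Conforti and Cornuéjols [11]. The ratio $1+\beta$ used there is also known in the error-free case [12]. Robustness of greedy algorithms is a familiar route to bandit guarantees; see, e.g., [13].

## II. System Model

A set $\mathcal Q$ of $m$ queries has an arrival distribution $p$ and mean serving costs $c(q)\in(0,1]$. A known distance $d\ge0$ satisfies $d(q,q)=0$. Write $d(q,\mathcal M)=\min_{u\in\mathcal M}d(q,u)$, with $d(q,\emptyset)=\infty$. The loss of a cache $\mathcal M\subseteq\mathcal Q$ is
$$\ell(\mathcal M;p,c)=\sum_{q}p(q)\min\{c(q),d(q,\mathcal M)\}.$$
At the true parameters we write $\ell(\mathcal M)$. The capacity is $k$, with $1\le k\le m$. Let $\mathcal M^*$ be an optimal cache and $\ell^*=\ell(\mathcal M^*)$. Adding queries cannot raise the loss, so we take $|\mathcal M^*|=k$.

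## III. Approximate Solution with Estimated Parameters

Reverse Greedy starts from $\mathcal Q$ and makes $m-k$ deletions, each time choosing one that leaves the smallest loss. Its ratio $\alpha$ can be understood in two ways. We treat both, each with its own constant $K$.

**(A) Oracle ratio, $K=\alpha$.** The number $\alpha\ge1$ is fixed, and on each input $(\hat p,b)$ it receives, Reverse Greedy returns $\mathcal M$ with $\ell(\mathcal M;\hat p,b)\le\alpha\,\ell(\mathcal M^*;\hat p,b)$. This is the step "greedy gap $\le0$" in [1].

**(B) True-curvature ratio, $K=11$.** Here $\alpha=(e^\beta-1)/\beta$, read as $1$ at $\beta=0$, where $\beta$ is the least nonnegative number with
$$\ell(\emptyset)-\ell(\{q\})\le(1+\beta)\,\ell(\mathcal Q\setminus\{q\})\quad\text{for all }q.\tag{1}$$
Equivalently, $\beta=\kappa/(1-\kappa)$ for the true curvature $\kappa<1$, as in [1, Theorem 1]. Nothing is assumed about the estimated instances.

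**Lemma 1 (One Greedy Call).** *Let $\hat p$ be a distribution, let $0\le b\le c$, and let $\mathcal M$ be the output of Reverse Greedy on $(\hat p,b)$. Put*
$$D=\|\hat p-p\|_1,\qquad U=\sum_{q:\ b(q)<d(q,\mathcal M)}p(q)\,(c(q)-b(q)).$$
*Then $\ell(\mathcal M)-\alpha\ell^*\le K(D+U)$.*

The lemma rests on the pointwise inequality
$$\min\{c,d\}\le\min\{b,d\}+(c-b)\,\mathbb I\{b<d\},\tag{2}$$
which holds because its right side equals $c$ or $d$.

## IV. Online Learning with Unknown Parameters

### A. Online Learning Setup

In round $t$, a query $q_t\sim p$ arrives independently of the past. Serving $q$ with the LLM reveals an independent sub-Gaussian cost sample of mean $c(q)$. The variance proxy is $1/4$, the value to which the confidence radius of [1] is tuned. With $\mathcal M_0=\emptyset$, the regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\ell(\mathcal M_t)-\alpha\ell^*+\sum_{q\in\mathcal M_t\setminus\mathcal M_{t-1}}c(q)\Big].$$

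### B. The Algorithm CLCB-SC-LS

We restate the algorithm of [1] using $m+1$ counters. The *cost counter* of $q$ has weight $w=1$ and ticks whenever an arrival of $q$ is served by the LLM. The *arrival counter* has weight $w=m$ and ticks in every round.

Each counter divides its ticks into stages. It is *due* when its current stage has at least
$$1+\sqrt{Bn}\quad\text{ticks},\qquad B=wT/m,\tag{3}$$
where $n$ is the number of ticks in its earlier stages. Let $L=\ln(4mT^3)$. Round $t$ has two steps.

1. If any counter is due, one due counter starts a new stage, with cost counters taking priority, and the algorithm *refreshes*. It stores the empirical distribution $\hat p$ of past arrivals and the bounds
$$\underline c(q)=\hat c(q)-\sqrt{L/(2N(q))},$$
where $\hat c(q)$ averages the $N(q)$ cost samples of $q$. It then obtains $\mathcal M_t$ by running Reverse Greedy on $(\hat p,\underline c)$. If no counter is due, the cache and the stored estimates are kept.
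2. The LLM serves $q_t$ if $\underline c(q_t)<d(q_t,\mathcal M_t)$. Otherwise the cache serves it.

A bound $\underline c(q)$ based on no samples is set to $-1$; any negative value gives the same behavior.

For the analysis, put $b=\max\{\underline c,0\}$. Replacing $\underline c$ by $b$ adds the same nonnegative number to the loss of every cache. This changes no greedy choice and preserves any ratio $\alpha\ge1$, so we regard $(\hat p,b)$ as the input. Dividing the arrival counts by $t$ instead of $t-1$, as [1] does, also changes no choice.

### C. Theoretical Result and Its Discussion

**Theorem 1 (Regret of CLCB-SC-LS).** *Let $T\ge2$ and $\Lambda=\lceil\log_2\log_2T\rceil+3$. The algorithm switches its cache at most $(m+1)\Lambda$ times, and under either (A) or (B),*
$$\mathrm{Reg}(T)\le3K\Lambda\sqrt{mTL}+(k+5K)(m+1)\Lambda.$$

**Remark 1 (Discussion of Theorem 1).** The first term is the bound $O(\sqrt{mT\log(mT)}\log\log T)$ of [1, Theorem 3]. The second is $O(km\log\log T)$. It replaces the $O(m^2\log\log T)$ term that the proof in [1] discards as lower order, and the first term absorbs it once $T\ge k^2m$. Some such term is necessary for small $T$: with exact matching, $k=m$ and $c\equiv1$, filling the cache already costs $m$.

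Under (A) the constant depends on $\alpha$. The same factor arises in the argument of [1], although it is not displayed there, and it is explicit in [3]. Under (B) the constant is absolute.

### D. Regret Analysis

Besides Lemma 1, we need a count of the stages, including unfinished ones.

**Lemma 2 (Number of Stages).** *In every run, the arrival counter has at most $\Lambda$ stages, and the cost counters have at most $m\Lambda$ stages in total.*

We also use Hoeffding's inequality [14] in its sub-Gaussian form. An average of $n$ independent centered variables with variance proxy $\sigma^2$ exceeds $x>0$ with probability at most $e^{-nx^2/(2\sigma^2)}$. A variable confined to an interval of length 2 has proxy 1.

*Proof of Theorem 1.* Each refresh opens one stage beyond the initial $m+1$. By Lemma 2 there are at most $(m+1)\Lambda-2$ refreshes, and each has switching cost at most $k$.

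**Setting aside a few rounds.** Draw $T$ cost samples per query in advance, to be revealed in order. For all $q$ and $1\le n\le T$, consider the following bounds on the estimates formed from the first $n$ samples:
$$\|\hat p-p\|_1\le\sqrt{2mL/n},\qquad|\hat c(q)-c(q)|\le\sqrt{L/(2n)}.\tag{4}$$
Since $\|\hat p-p\|_1=\max_{v\in\{\pm1\}^m}\langle v,\hat p-p\rangle$, the probability that any of them fails is at most
$$T\,(2^me^{-mL}+2me^{-L})\le T^{-2}.$$

Call round $t$ *regular* if $t\ge2$, it has no refresh, and the stored estimates satisfy (4) at their sample sizes, whenever these are positive. The expected number of other rounds is at most $(m+1)\Lambda$, and each has loss at most 1.

**Bounding a regular round.** Round 2 always refreshes, so the cache in a regular round is a greedy output. By (4), its input satisfies $0\le b\le c$, so Lemma 1 applies. Using the estimates stored in round $t$, put
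$$D_t=\|\hat p-p\|_1,\qquad Z_t=(c(q_t)-b(q_t))\,\mathbb I\{b(q_t)<d(q_t,\mathcal M_t)\}.$$
The cache, the estimates and regularity are all determined by the past. Hence $U=\mathbb E[Z_t\mid\text{past}]$, and
$$\mathrm{Reg}(T)\le K\,\mathbb E\sum_{t\text{ regular}}(D_t+Z_t)+(k+1)(m+1)\Lambda.\tag{5}$$

**Charging the counters.** In a regular round, charge $D_t$ to the tick of the arrival counter. Charge $Z_t$ to the tick of the cost counter of $q_t$. That counter does tick when $Z_t\ne0$, because $\underline c\le b$.

Fix any counter, of weight $w$, and a stage preceded by $n$ ticks. No counter is due in a regular round, so by (3) the stage has at most $2+\sqrt{Bn}$ charged ticks. Each charge is at most 2. If $n\ge1$, the stage began with a refresh, so the stored estimate uses at least $n$ samples. By (4), each charge is then also at most $\sqrt{2wL/n}$. In either case the stage is charged at most
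$$4+\sqrt{2wLB}=4+w\sqrt{2LT/m}.$$

By Lemma 2 there are at most $(m+1)\Lambda$ stages, of total weight at most $2m\Lambda$. Thus, in every run,
$$\sum_{t\text{ regular}}(D_t+Z_t)\le4(m+1)\Lambda+2\Lambda\sqrt{2mTL}.$$
Substituting into (5) and using $K\ge1$ proves the theorem. ∎

## V. Conclusion and Future Directions

The regret bound of CLCB-SC-LS follows from a pointwise inequality, a union bound, and one charge per stage. We leave open whether the factor $\log\log T$ in the leading term is necessary for this algorithm. It would also be useful to carry the true-curvature guarantee over to the models of [2], [3].

## VI. Appendix

### A. Proofs of the Lemmas

*Proof of Lemma 1 under (A).* The means of a $[0,1]$-valued function under $p$ and $\hat p$ differ by at most $D/2$. By (2), then (A) and $b\le c$,
$$\ell(\mathcal M)\le\ell(\mathcal M;\hat p,b)+\tfrac D2+U\le\alpha\,\ell(\mathcal M^*;\hat p,c)+\tfrac D2+U\le\alpha\ell^*+\tfrac{1+\alpha}2D+U.$$
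This suffices because $\alpha\ge1$. ∎

*Proof of Lemma 2.* By (3), the lengths of a counter's completed stages satisfy $a_1\ge1$ and $a_{j+1}\ge\sqrt{Ba_j}$. By induction, $a_j\ge B^{1-2^{1-j}}$. Since $B\le T$, this is at least $B/2$ for $j>\Lambda-3$. A counter with $N$ ticks therefore has at most $\Lambda-2+2N/B$ stages, including the unfinished one. The arrival counter has $N=B=T$. The $m$ cost counters have $B=T/m$ and at most $T$ ticks in total. ∎

This completes the proof of Theorem 1 under the convention used in the proof of [1].

### B. Extension to the True Curvature

Il'ev's theorem alone does not give Lemma 1 under (B). An estimated loss can have curvature 1 even when the true curvature is small, for example when $b(q)=0$ and caching $q$ helps another query. We therefore compare the greedy choices directly with the true loss.

*Proof of Lemma 1 under (B).* Let $r=m-k$. The case $r=0$ is trivial, so assume $r\ge1$. For a set $X$ of deleted queries, define
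$$f_X(u)=\min\{c(u),d(u,\mathcal Q\setminus X)\},\qquad g_X=\min\{b,f_X\},\qquad F(X)=\langle p,f_X\rangle.$$
The true loss is $F(X)$, and the estimated loss is $\langle\hat p,g_X\rangle$. The set $O=\mathcal Q\setminus\mathcal M^*$ has size $r$ and satisfies $F(O)=\ell^*$.

For $x\notin X$, write $f(x|X)=f_{X\cup\{x\}}-f_X$, and likewise for $g$ and $F$. The marginal
$$f(x|X)(u)=\big(f_{X\cup\{x\}}(u)-d(u,x)\big)_+$$
grows with $X$, and truncation at $b$ gives $0\le g(x|X)\le f(x|X)$. Growth of the marginals and (1) imply
$$F(x|X)\le(1+\beta)F(x|Y)\qquad\text{for }x\notin X\cup Y.\tag{6}$$

**Dividing the error among the queries.** List the deleted queries in order as $x_1,\dots,x_r$, and the others as $x_{r+1},\dots,x_m$. Put $X_j=\{x_1,\dots,x_j\}$, $\rho_j=F(x_j|X_{j-1})$, and
$$\varepsilon_j=\big\langle|\hat p-p|,\,f(x_j|X_{j-1})\big\rangle+\mathbb I\{j\le r\}\,\big\langle p,\,f(x_j|X_{j-1})-g(x_j|X_{j-1})\big\rangle\ge0.$$
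Both parts telescope, and $f_\emptyset=g_\emptyset=0$. So (2) gives $E:=\sum_j\varepsilon_j\le D+U$. For $i\le r$ and $j\ge i$,
$$\rho_i-\varepsilon_i\le\langle\hat p,g(x_i|X_{i-1})\rangle\le\langle\hat p,g(x_j|X_{i-1})\rangle\le F(x_j|X_{i-1})+\varepsilon_j.\tag{7}$$
The middle inequality is the greedy choice. The outer two use $0\le g(x|X)\le f(x|X)$, and the last also uses $f(x_j|X_{i-1})\le f(x_j|X_{j-1})$.

**The case $\beta\ge2$.** In (7), take $x_j$ to be the $i$-th member of $O$ in the list, so that $j\ge i$. Summing over $i$ and using (6),
$$\ell(\mathcal M)=\sum_{i\le r}\rho_i\le(1+\beta)\sum_{o\in O}F(o|\emptyset)+2E\le(1+\beta)\ell^*+2E.$$
This suffices, because $\alpha\ge1+\beta/2+\beta^2/6+\beta^3/24\ge1+\beta$.

**The case $\beta<2$.** Set $\theta_j=-1$ if $x_j\in O$ and $\theta_j=\beta$ otherwise. Growth of the marginals and (6) give
$$0\le\sum_{o\in O\setminus X_i}F(o|X_i)\le F(O\cup X_i)-F(X_i)\le\ell^*+\sum_{j\le i}\theta_j\rho_j.$$
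For the last step, add the elements of $X_i\setminus O$ to $O$ one at a time; each $x_j$ adds at most $(1+\beta)\rho_j$.

Let $s_i=|O\setminus X_i|\ge r-i$ and $R_i=\ell^*+E+\sum_{j\le i}\theta_j\rho_j\ge0$. Averaging (7) over $x_j\in O\setminus X_{i-1}$ yields
$$\rho_i\le R_{i-1}/s_{i-1}+\varepsilon_i\qquad(1\le i\le r).\tag{8}$$

Define $z_i=(r-i)/s_i\in[0,1]$ for $i<r$, and $z_r=0$. Let $h(z)=\int_0^ze^{\beta v}\,dv$. The potential
$$\Psi_i=F(X_i)+h(z_i)R_i$$
starts at $\Psi_0=\alpha(\ell^*+E)$ and ends at $\Psi_r=\ell(\mathcal M)$. Its increments are
$$\Psi_i-\Psi_{i-1}=\big(1+\theta_ih(z_i)\big)\rho_i-\big(h(z_{i-1})-h(z_i)\big)R_{i-1}.$$

- If $x_i\notin O$, then $z_{i-1}-z_i=1/s_{i-1}$. Since $h$ is convex and $h'=1+\beta h$, the increment is at most $e^{\beta z_i}(\rho_i-R_{i-1}/s_{i-1})$.
- If $x_i\in O$, then $z_{i-1}-z_i=(1-z_i)/s_{i-1}$. Since $h'\ge1$ and $h(z)\ge z$, the increment is at most $(1-z_i)(\rho_i-R_{i-1}/s_{i-1})$.

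By (8), the increment is at most $e^\beta\varepsilon_i$ in both cases. Hence
$$\ell(\mathcal M)\le\alpha\ell^*+(\alpha+e^\beta)E\le\alpha\ell^*+11(D+U).\qquad∎$$

## References

[1] X. Liu, B. Atalar, X. Dai, J. Zuo, S. Wang, J. C. S. Lui, W. Chen, and C. Joe-Wong, "Semantic caching for low-cost LLM serving: From offline learning to online adaptation," arXiv:2508.07675, 2025.

[2] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong, "Continuous semantic caching for low-cost LLM serving," arXiv:2604.20021, 2026.

[3] B. Atalar, S. Beyene, X. Liu, and C. Joe-Wong, "Multi-turn semantic caching for low-cost LLM serving," arXiv:2611.01077, 2026.

[4] B. Zhu et al., "On optimal caching and model multiplexing for large model inference," arXiv preprint, 2023.

[5] X. Liu et al., "Offline learning for combinatorial multi-armed bandits," arXiv:2501.19300, 2025.

[6] N. Cesa-Bianchi, O. Dekel, and O. Shamir, "Online learning with switching costs and other adaptive adversaries," *NIPS*, 2013.

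[7] K. Dong, Y. Li, Q. Zhang, and Y. Zhou, "Multinomial logit bandit with low switching cost," *ICML*, 2020.

[8] X. Liu et al., "Contextual combinatorial bandits with probabilistically triggered arms," arXiv:2303.17110, 2023.

[9] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Inequalities for the $L_1$ deviation of the empirical distribution," HP Labs technical report, 2003.

[10] V. P. Il'ev, "An approximation guarantee of the greedy descent algorithm for minimizing a supermodular set function," *Discrete Applied Mathematics*, vol. 114, 2001.

[11] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem," *Discrete Applied Mathematics*, vol. 7, 1984.

[12] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," arXiv:1311.4728.

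[13] T. Oki and S. Sakaue, "No-regret M$^\natural$-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting," arXiv:2405.12439, 2024.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.
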